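# How Far Dependencies Can Raise the Population Size an EDA Needs to Find a Needle

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shapiro (2005) showed that drift stops UMDA from finding a needle among $2^L$ strings unless the population size $N$ is at least of order $2^{L/2}/\sqrt L$. He asked what happens in models with dependencies. We study how far this lower bound can be raised when parameters are set to sample frequencies, without margins or mutation. For a fixed Bayesian network with $D$ parameters, the critical population size is of order $\sqrt{D2^L}$, provided that each variable holds a vanishing share of the parameters and that parameters without data keep their values. If the structure is relearnt in every generation, by any rule, then $N\gg\sqrt{D2^L\ln L}$ suffices for decomposable networks, and $N\ge2^{(3/5+\epsilon)L}$ suffices for networks of in-degree $o(L)$. For decision graphs there is no such guarantee. We construct a rule with only two parameters per variable which fails whenever $L^8\le N\le2^{(1-\epsilon)L}$, because with high probability it fixes $\sqrt L$ bits within $\log_2N$ generations.

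**Keywords**

Estimation of distribution algorithms, genetic drift, Bayesian networks, structure learning, population sizing, needle-in-a-haystack problem.

## 1 Introduction

An Estimation of Distribution Algorithm (EDA) fits each new probability model to samples from the previous one. Sampling errors therefore accumulate, and can remove the optimum from the model before it has been seen. Shapiro (2005) analysed this drift for UMDA, which treats the bits as independent. On the needle-in-a-haystack problem, he proved that the algorithm fails if $N\ll2^{L/2}/\sqrt L$. His simulations put the transition at $\sqrt L\,2^{L/2}$.

That paper ends with two opposing arguments about more complex models. With a fixed structure, drift might be stronger, since each conditional probability is estimated from only part of the population. With a learnt structure it might be weaker, since parameters are continually discarded and replaced.

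This paper makes the first argument exact, and shows that the second can fail as badly as possible on the exponential scale. The results are summarised below, with $D$ the number of parameters.

| Structure | Population size for the needle |
|---|---|
| Fixed Bayesian network, no dominant variable, unobserved parameters retained | threshold of order $\sqrt{D2^L}$ (theorem 1) |
| Any rule choosing decomposable networks | $N\gg\sqrt{D2^L\ln L}$ suffices (theorem 2a) |
| Any rule choosing networks of in-degree $o(L)$ | $2^{(3/5+\epsilon)L}$ suffices (theorem 2b) |
| A constructed rule choosing decision graphs, $D\le2L$ | $2^{(1-\epsilon)L}$ does not suffice (theorem 3) |

The first and last rows raise Shapiro's lower bound. The middle rows limit how far it can be raised in two standard model classes.

## 2 Theoretical Issues involving Dependencies

A *structure* consists of an ordering of the $L$ bits and, for each bit, a partition of the values of the earlier bits into *contexts*. Each context has one parameter, the probability that the bit is 1 in that context. Three kinds of structure will be considered.

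- In a *Bayesian network*, the contexts of bit $i$ are the configurations of its $k_i$ parents, so $D=\sum_i2^{k_i}$.
- A network is *decomposable* if the parents of each bit are pairwise adjacent. Chains, trees, products of blocks and junction-tree factorisations have this form.
- More generally, the context can be computed by a *decision graph* (Chickering et al., 1997), as in the hierarchical BOA (Pelikan, 2002).

Until the needle appears, all strings are equally fit. As in section 4.1 of Shapiro (2005), selection then keeps the whole population. This gives algorithm 1, where $U$ is the uniform distribution.

**Algorithm 1** EDA on a flat landscape

> Set $P_0\leftarrow U$, with all parameters equal to $1/2$.
> For $t=0,1,2,\dots$
> 1. Sample $N$ strings independently from $P_t$.
> 2. Choose a structure.
> 3. Obtain $P_{t+1}$ by setting each parameter to the frequency of 1's among the sampled strings in its context.

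The choice in step 2 is made by a *structure rule*, which may depend on the entire history. A context is *empty* if no sampled string lies in it. When the structure is fixed, an empty context keeps its old parameter. The results on learnt structures do not depend on how empty contexts are treated.

Let $\pi$ be the probability that a uniformly random needle is ever sampled. Equivalently, $\pi$ is the expected fraction of the search space that algorithm 1 ever generates. For a fixed Bayesian network, all needles have the same success probability, by symmetry.

The closest earlier result is that of Shapiro (2006), who extended the lower bound $\Omega(2^{L/2}/\sqrt L)$ to a class of maximum-likelihood EDAs; see the survey by Krejca and Witt (2020). That bound does not grow with the complexity of the model. The later rigorous theory of drift is mostly univariate. Friedrich et al. (2016) studied its martingale structure, and Doerr and Zheng (2020) proved that a neutral bit of UMDA fixes after $\Theta(N)$ generations in expectation. Kim and McKay (2013) reported that drift is a serious obstacle in the prototype-tree models of genetic programming. I know of no earlier matching bounds for general Bayesian networks, and no earlier sufficient population size below $2^L$ that holds for all structure rules in these classes.

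Repeated fitting and sampling is also studied under the name of model collapse (Suresh et al., 2024). Barzilai and Shamir (2025) construct non-smooth families of continuous densities in which iterated maximum likelihood goes wrong almost at once. Theorem 3 is similar in spirit, but concerns a discrete model class already used in EDAs.

## 3 Drift and Scaling with Dependencies

### 3.1 Fixed structure

A bit with $k$ parents initially estimates each parameter from about $N2^{-k}$ strings. The parameter therefore gains a variance of order $2^k/N$ per generation. Finding the needle takes about $2^L/N$ generations, and the variance cannot grow beyond a constant. This suggests the quantity

$$S=\sum_{i=1}^L\min\left(1,\frac{2^{k_i}2^L}{N^2}\right).\tag{1}$$

It governs success for every graph, decomposable or not.

**Theorem 1** *There is an absolute constant $C$ such that, for all $L$ and $N$ and every fixed Bayesian network,*

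$$1-CS^{1/3}\le\pi\le CS^{-1/3}.$$

*Moreover, $\pi\ge1-C(D2^L/N^2)^{1/3}$ for every fixed structure with $D$ parameters.*

**Corollary 1** *Consider a sequence of fixed Bayesian networks with $L\to\infty$.*

1. *If $N/\sqrt{D2^L}\to\infty$, then $\pi\to1$.*
2. *If $N/\sqrt{D2^L}\to0$ and $\max_i2^{k_i}=o(D)$, then $\pi\to0$.*
3. *If $N/\sqrt{D2^L}\to0$ and $D=o(2^L)$, then $\limsup\pi\le1/2$.*

With $D=L$ this is the scaling seen in Shapiro's simulations. For a Markov chain of order $k\le L/2$, the threshold is larger by a factor of order $2^{k/2}$.

The proofs are in appendix A. The idea is that the probability of the needle is an exact martingale for every fixed structure. Its fourth root is then a supermartingale, which loses a fraction growing with $S$ in each generation. The difficulty is that parent configurations can become so rare that their parameters stop moving. A symmetry argument shows that such generations seldom produce the needle.

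### 3.2 Learnt structure

When the structure changes, the martingale property is lost. A rule can also choose its dependencies to fit the current sampling errors. The harm this can do is nevertheless bounded.

**Theorem 2** *The following hold for every structure rule of the stated kind.*

*(a) If $L\ge2$ and the rule always chooses a decomposable network with at most $D$ parameters, then, with $C$ an absolute constant,*

$$\pi\ge1-C\left(\frac{D2^L\ln L}{N^2}\right)^{1/3}.$$

*(b) Fix $\epsilon>0$. If the rule always chooses a Bayesian network of in-degree at most $k=o(L)$, and $N\ge2^{(3/5+\epsilon)L}$, then $\pi\to1$.*

By corollary 1, the population size in part (a) is within a factor of order $\sqrt{\ln L}$ of what a fixed decomposable network already needs.

The proof is in appendix B. In a decomposable network, the expected loss of entropy equals the expected gain in log-likelihood per string, and this gain is small. In other networks the identity fails, and a change of structure can destroy entropy even without sampling noise. Part (b) adds a correction to the entropy which cancels this effect to leading order. The model then stays close to uniform for about $N^{2/3}$ generations. These produce $N^{5/3}$ strings, which accounts for the exponent $3/5$.

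## 4 Case Study: Decision Graphs

By theorem 1, every fixed structure with $2L$ parameters finds the needle once $N\gg\sqrt{L2^L}$. Switching between such structures can be far worse than keeping any one of them.

**Theorem 3** *Fix $\epsilon>0$ and let $L^8\le N\le2^{(1-\epsilon)L}$. There is a structure rule, depending on $L$ and $N$, with the following properties as $L\to\infty$.*

1. *Each bit has at most two contexts, computed by a decision graph with $O(L^4)$ nodes. No context is ever empty.*
2. *With probability $1-o(1)$, at least $\sqrt L$ bits are permanently fixed within $\log_2N$ generations.*
3. *$\pi\to0$.*

The exponent cannot be improved, since for $N\gg2^L$ the initial population contains the needle with high probability.

The rule and the proof are given in appendix C. The rule works in rounds. A bit that is constant on a small subcube is first made to have exactly one exception there. That bit is then modelled as independent, while the other bits are conditioned on it. This gives the exceptional string half the probability of the subcube. Two majority tests then make the bit constant on a subcube about $\ln L$ times larger. After $o(\log N)$ rounds, the subcube is the whole space.

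## 5 Conclusions and Future Work

For fixed Bayesian networks, the cost of drift on the needle problem is determined by the in-degrees, through equation (1). Learning a decomposable structure adds at most a factor of order $\sqrt{\ln L}$ to the population size $\sqrt{D2^L}$. For learnt decision graphs, a small number of parameters gives no protection.

Two questions remain. I have not shown that the exponent $3/5$ is attained, so for learnt networks of in-degree $o(L)$ the worst-case exponent is only located in $[1/2,3/5]$. Also, the rule of theorem 3 was built to fail. It excludes any guarantee based on the model class alone, but does not show that the scores used in practice behave in this way.

## A Proof of theorem 1

Write $\mathrm{TV}$ for total variation distance and $\mathrm{KL}$ for relative entropy. We use Ville's inequality: a non-negative martingale started at $z$ ever exceeds $Kz$ with probability at most $1/K$.

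### A.1 Two lemmas

**Lemma 1** *For any structure rule, let $\kappa\ge1$ and suppose that $\mathbb E\,\mathrm{TV}(P_t,U)\le\delta$ for all $t\le\kappa2^L/N$. Then $1-\pi\le e^{-\kappa}+2\kappa\delta$. In particular, if $\mathbb E\,\mathrm{TV}(P_t,U)\le\sqrt{Vt/N}$ for all $t$, then $1-\pi=O\big((V2^L/N^2)^{1/3}\big)$.*

**Proof:** The first $\lceil\kappa2^L\rceil$ strings come from generations $t\le\kappa2^L/N$. Given the past, couple each one maximally with a uniform string. These uniform strings are independent, so they miss an expected fraction at most $e^{-\kappa}$ of the space. The expected number of disagreeing pairs is at most $2\kappa2^L\delta$. This proves the first claim.

For the second, put $r=V2^L/N^2$, which we may assume is at most $1/e$. Take $\kappa=\ln(1/r)$ and $\delta=\sqrt{\kappa r}$. □

For the rest of this appendix the structure is fixed. Regard the population as a matrix, and reveal its columns in the order of the structure. Given the earlier columns, the number $n$ of strings in a context of bit $i$ is known. The parameter $\gamma$ of that context becomes $\mathrm{Bin}(n,\gamma)/n$ if $n\ge1$, and is unchanged otherwise. In either case its conditional mean is $\gamma$. Averaging over the columns from last to first gives the following.

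**Lemma 2** *If each $f_i$ is an affine function of the parameters of bit $i$, then $\prod_if_i$ is a martingale in $t$. In particular, so is $P_t(x)$ for every string $x$.*

### A.2 Large populations succeed

We bound a divergence by a sum over conditionals, in the spirit of the Hellinger inequality of Jayram (2009). Let $\phi(m)=(m-1)^2/(m+1)$ and

$$\Delta_t=2^{-L}\sum_x\phi\big(2^LP_t(x)\big).$$

By Cauchy–Schwarz, $\mathrm{TV}(P_t,U)\le\sqrt{\Delta_t/2}$. For $m>0$,

$$\phi(m')-\phi(m)-\phi'(m)(m'-m)=\frac{4(m'-m)^2}{(1+m)^2(1+m')}\le4m\,\phi(m'/m).$$

Condition on $P_t$. By lemma 2, strings of probability zero keep probability zero, and

$$\mathbb E\Delta_{t+1}-\Delta_t\le4\sum_{x:P_t(x)>0}P_t(x)\,\mathbb E\,\phi\!\left(\frac{P_{t+1}(x)}{P_t(x)}\right).\tag{2}$$

Fix such an $x$. Let $q_i$ be the probability of its context at bit $i$, and $n_i\sim\mathrm{Bin}(N,q_i)$ the number of strings in that context. Let $\rho_i$ and $\rho_i'$ be the old and new probabilities of $x_i$ there.

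The products $R_j=\prod_{i\le j}\rho_i'/\rho_i$ form a martingale in $j$. Stop it at the first index $\nu$ with $R_\nu\ge2$, or at $\nu=L$ if there is none. The $i$th factor has conditional variance $(1-\rho_i)/(\rho_in_i)$ when $n_i\ge1$, and zero otherwise. Also,

$$\mathbb E[1_{n_i\ge1}/n_i]\le2\,\mathbb E[1/(n_i+1)]\le2/(Nq_i).$$

Hence

$$\mathbb E(R_\nu-1)^2\le\frac8N\sum_i\frac{1-\rho_i}{q_i\rho_i}.$$

We have $\phi(r)\le\min\{(r-1)^2,r+1\}$, and $r+1\le3(r-1)^2$ for $r\ge2$. Conditioning at $\nu$ therefore gives $\mathbb E\phi(R_L)\le3\,\mathbb E(R_\nu-1)^2$.

The strings with a given context and value at bit $i$ have total probability $q_i\rho_i$. So each context contributes at most 1 to $\sum_xP_t(x)(1-\rho_i)/(q_i\rho_i)$. The right side of (2) is thus at most $96D/N$, and

$$\mathbb E\,\mathrm{TV}(P_t,U)\le\sqrt{48Dt/N}.$$

Lemma 1 gives the last claim of the theorem. If $S<1$ then $S=D2^L/N^2$, and the lower bound in terms of $S$ follows. For $S\ge1$ that bound is trivial.

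### A.3 Small populations fail

Take the needle to be the string $\mathbf 1$ of all 1's, and put $w_i=2^{k_i}$. Let $q_i$ be the current probability that all parents of $i$ are 1. Let $\gamma_i$ be the parameter of that context and $n_i$ its count. Then $w_iq_i$ and

$$M=2^LP_t(\mathbf 1)=\prod_i2\gamma_i$$

are martingales started at 1.

**Lemma 3** *Fix $i$, $\delta\in(0,1)$ and $\Lambda>0$. The expected total number of needles sampled in generations with $\gamma_i\le1-\delta$ and $Nq_i\le\Lambda$ is at most $(1+\Lambda)^2w_i2^{-L}/(2\delta)$.*

**Proof:** Let $f_t$ be the indicator of such a generation. Flipping a bit other than $i$ and its parents preserves the law of the process, and changes neither $q_i$ nor $\gamma_i$. So $\mathbb E[P_t(x)f_t]$ is the same for all $2^L/(2w_i)$ strings $x$ that equal 1 on $i$ and its parents. Therefore

$$\mathbb E[NP_t(\mathbf 1)f_t]=2w_i2^{-L}\,\mathbb E[Nq_i\gamma_if_t].\tag{3}$$

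Let $g_t=\mathbb E[1_{n_i\ge1}/n_i\mid P_t]$. In one generation, $\gamma_i(1-\gamma_i)$ falls in expectation by $\gamma_i(1-\gamma_i)g_t$. Hence $\sum_t\mathbb E[\gamma_i(1-\gamma_i)g_t]\le1/4$.

By Cauchy–Schwarz,

$$g_t\ge\frac{\Pr(n_i\ge1\mid P_t)^2}{Nq_i}\ge\frac{Nq_i}{(1+Nq_i)^2}$$

whenever $q_i>0$. So $Nq_i\gamma_if_t\le(1+\Lambda)^2\gamma_i(1-\gamma_i)g_t/\delta$. Now sum (3) over $t$. □

Assume $S\ge1$, as the upper bound is trivial otherwise. Put $K=S^{1/3}$ and $\tau=2^L/N$, and let $u_i$ be the $i$th term of (1). Number the bits in topological order, so that $w_i\le2^{i-1}$. Then

$$S\le\sum_i\sqrt{w_i2^{-L}}\;\tau\le3\tau.$$

Let $I$ be the first $L-\lfloor S/2\rfloor$ bits. Then

$$S_I:=\sum_{i\in I}u_i\ge S/2,\qquad\sum_{i\in I}w_i\le2^{L-\lfloor S/2\rfloor}.$$

Let $\sigma$ be the first generation in which

$$M>K,\quad\text{or}\quad\sum_Iu_iw_iq_i>KS_I,\quad\text{or}\quad\sum_Iu_i\gamma_i>\tfrac34S_I.$$

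Each of the first two events ever occurs with probability at most $1/K$. For the third, use the martingale $\prod_I\big(1+u_i(2\gamma_i-1)/4\big)$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/4$, it exceeds $e^{S_I/16}$ on that event. Thus

$$\Pr(\sigma<\infty)\le2/K+e^{-S/32}.\tag{4}$$

Call a generation *starved* if some $i\in I$ has $\gamma_i\le7/8$ and $Nq_i\le1$. By lemma 3, the expected number of needles sampled in starved generations is at most

$$16\cdot2^{-\lfloor S/2\rfloor}.\tag{5}$$

Call generation $t$ *regular* if $t<\sigma$, $M>0$, and it is not starved. Condition on the past at such a generation, and let

$$J=\{i\in I:\gamma_i\le7/8,\ w_iq_i\le14K\}.$$

Markov's inequality with weights $u_i$ gives

$$\sum_Ju_i\ge\left(1-\tfrac67-\tfrac1{14}\right)S_I\ge S/28.$$

For $i\in J$ we have $1<Nq_i\le14K\tau/u_i$.

Use primes for the next generation. Define $h_i\in[0,1)$ by letting $1-h_i$ be the mean of $\sqrt{\gamma_i'/\gamma_i}$ given the earlier columns. If $n_i\ge1$, then with the same conditioning,

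$$h_i=\frac{\mathbb E(\sqrt{\gamma_i'}-\sqrt{\gamma_i})^2}{2\gamma_i}\ge\frac{\mathbb E(\gamma_i'-\gamma_i)^2}{8\gamma_i}=\frac{1-\gamma_i}{8n_i}.$$

For $i\in J$, let $\xi_i$ indicate that $1\le n_i\le4Nq_i$. This has probability at least $1-e^{-1}-1/4>1/3$. It follows that

$$\sum_ih_i\ge X:=\sum_{i\in J}\frac{\xi_iu_i}{3584K\tau},$$

and $X\le1$ because $S\le3\tau$.

The product $\prod_i\sqrt{\gamma_i'/\gamma_i}\,/(1-h_i)$ has mean 1. By Cauchy–Schwarz,

$$\mathbb E(M'/M)^{1/4}\le\Big(\mathbb E\prod_i(1-h_i)\Big)^{1/2}\le(\mathbb Ee^{-X})^{1/2}\le1-\frac{\mathbb EX}4\le1-\frac{cS}{K\tau},$$

where $c>0$ is absolute.

The process $M^{1/4}$ is a supermartingale in all generations. So the expected sum of $M^{1/4}$ over regular generations is at most $K\tau/(cS)$. A regular generation samples $M/\tau\le K^{3/4}M^{1/4}/\tau$ needles on average. The expected number of needles from all regular generations is therefore at most

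$$K^{7/4}/(cS)=S^{-5/12}/c.$$

Adding (4) and (5) gives $\pi=O(S^{-1/3})$. □

### A.4 Proof of corollary 1

Part 1 is immediate. Put $\theta=N^2/2^L$ and $w=\max_iw_i$. Then $S\ge D/\max(\theta,w)$, which gives part 2.

For part 3, pass to a subsequence on which $w/\theta$ is bounded or tends to infinity. In the first case $S\to\infty$. In the second, apply lemma 3 to a bit with $w_i=w$, taking $\Lambda=KN/w$ for a constant $K$. Ville's inequality for $\gamma_i$ and $q_i$ gives

$$\pi\le\frac1{2(1-\delta)}+\frac1K+\frac{w2^{-L}+K^2\theta/w}{\delta}.$$

Let $L\to\infty$, and then let $K\to\infty$ and $\delta\to0$. □

## B Proof of theorem 2

### B.1 Decomposable networks

Condition on the past, and write $P=P_t$ and $P'=P_{t+1}$. Let $x^1,\dots,x^N$ be the population. Call a bit together with its parents a *family*.

A fitted decomposable network reproduces the sample frequencies on every family (Lauritzen, 1996). This follows by induction, since the parents of a bit lie in the family of the last of them. As $\ln P'$ is a sum of functions of families, its mean under $P'$ equals its sample mean. Hence

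$$\mathbb E\,\mathrm{KL}(P'\|U)-\mathrm{KL}(P\|U)=\frac1N\,\mathbb E\sum_\mu\ln\frac{P'(x^\mu)}{P(x^\mu)}.\tag{6}$$

We bound the right side by a weighted union over structures, as in Barron and Cover (1991). For a graph $G$, let $P_G$ be the network whose conditionals are taken from $P$, chosen arbitrarily on null configurations. If the rule chooses $G$, the sum in (6) equals

$$\sum_iZ_{i,\mathrm{pa}(i)}+\sum_\mu\ln\frac{P_G(x^\mu)}{P(x^\mu)},\qquad Z_{i,A}=\sum_an_a\,\mathrm{kl}(\hat\gamma_a,\gamma_a).$$

Here $a$ runs over the configurations of $A$, and $n_a$ is the count of $a$. The numbers $\hat\gamma_a$ and $\gamma_a$ are the sample and true conditional probabilities that $x_i=1$, and $\mathrm{kl}$ is binary relative entropy.

Given the columns in $A$, the terms of $Z_{i,A}$ are independent. By Chernoff's bound, each exceeds $z$ with probability at most $2e^{-z}$. So $\mathbb Ee^{Z_{i,A}/2}\le3^{2^{|A|}}$. Also, $\mathbb E\prod_\mu P_G(x^\mu)/P(x^\mu)\le1$ for each fixed $G$.

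Let $|G|$ be the number of edges. We have $\sum_AL^{-|A|}\le e$ and $\sum_GL^{-|G|}\le e^L$. Jensen's inequality now gives

$$\mathbb E\max_A\Big[Z_{i,A}-2^{|A|+1}\ln3-2|A|\ln L\Big]\le2,$$

$$\mathbb E\max_G\Big[\sum_\mu\ln\frac{P_G(x^\mu)}{P(x^\mu)}-|G|\ln L\Big]\le L.$$

The chosen graph has $|G|\le D/2$, and $L\le D$. So (6) is at most

$$\frac{3L+2D\ln3+\frac32D\ln L}N\le\frac{10D\ln L}N.$$

By Pinsker's inequality, $\mathbb E\,\mathrm{TV}(P_t,U)\le\sqrt{5Dt\ln L/N}$. Apply lemma 1. □

### B.2 General networks

We may assume $N\le4^L$, since otherwise the first population suffices. Put $a=N^{-1/6}$. Write $\tilde O(z)$ for a quantity of size at most $2^{o(L)}z$, uniformly over rules and generations.

Distributions are represented by their densities with respect to $U$. Inner products and the norm $\|\cdot\|$ are those of $L^2(U)$. Let $\chi_A=\prod_{i\in A}(2x_i-1)$ and $f_A=\langle f,\chi_A\rangle$. Let $\mathcal A$ be the collection of non-empty sets of at most $k+1$ bits, so that $|\mathcal A|=\tilde O(1)$.

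A number $\alpha=\tilde O(a)$ will be chosen below. Let $\psi$ be the convex function with $\psi(0)=0$ whose derivative at $z$ is $z$ clipped to $[-L\alpha^2,L\alpha^2]$. For a positive density $p$, define

$$\Phi(p)=\mathrm{KL}(p\|1)+\sum_{A\in\mathcal A}\psi\big((\ln p)_A\big).$$

**Lemma 4** *Let $\|p-1\|_\infty\le\alpha$. Let $p'$ be any network of in-degree at most $k$ whose conditionals are taken from $p$. Then $\Phi(p')\le\Phi(p)+\tilde O(a^6)$.*

**Proof:** Let $\mu_i$ be the mean of $\chi_i$ under $p$, given the parents of $i$. Then $|\mu_i|\le\alpha/(1-\alpha)$ and $p'=\prod_i(1+\mu_i\chi_i)$. Put $d=p'-p$ and $\ell=\ln p$, and write

$$\ell'=\ln p'=\sum_i\chi_i\operatorname{artanh}\mu_i+\nu,\qquad\nu=\tfrac12\sum_i\ln(1-\mu_i^2).$$

For large $L$ we have $\|\nu\|_\infty\le L\alpha^2$.

The two densities have the same conditionals on this graph. So, for every function $f$ of the parents of $i$,

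$$\langle d,f\chi_i\rangle=\langle d,f\mu_i\rangle.\tag{7}$$

Since $\sum_i\mu_i\operatorname{artanh}\mu_i=-2\nu+\tilde O(a^4)$, equation (7) gives $\langle d,\ell'\rangle=-\langle d,\nu\rangle+\tilde O(a^4\|d\|)$. Both densities are at most 2, so $\mathrm{KL}(p\|p')\ge\|d\|^2/4$. Therefore

$$\begin{aligned}\mathrm{KL}(p'\|1)-\mathrm{KL}(p\|1)&=\langle d,\ell'\rangle-\mathrm{KL}(p\|p')\\&\le-\langle d,\nu\rangle-\tfrac14\|d\|^2+\tilde O(a^4\|d\|).\end{aligned}\tag{8}$$

Pointwise, $\ell'-\ell=d\,(1+\tilde O(a))$. By convexity, the second part of $\Phi$ increases by at most

$$\sum_{A\in\mathcal A}\psi'(\ell'_A)(\ell'_A-\ell_A)=\sum_{A\in\mathcal A}\psi'(\ell'_A)\,d_A+\tilde O(a^3\|d\|).\tag{9}$$

There are two kinds of set $A$.

- If $A$ consists of a bit $i$ and a subset of its parents, then $d_A=\tilde O(a\|d\|)$ by (7). Both $\psi'(\ell'_A)$ and $\nu_A$ are $\tilde O(a^2)$.
- For every other $A$ we have $\ell'_A=\nu_A$. This lies in the unclipped range, so $\psi'(\ell'_A)=\nu_A$.

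Now $d_\emptyset=0$, and the coefficients of $\nu$ vanish outside $\mathcal A\cup\{\emptyset\}$. So (9) equals $\langle d,\nu\rangle+\tilde O(a^3\|d\|)$.

Adding (8) cancels $\langle d,\nu\rangle$. What remains is $-\|d\|^2/4+\tilde O(a^3\|d\|)$, which is at most $\tilde O(a^6)$. □

Let $p_t$ be the density of $P_t$, and suppose $\Phi(p_t)\le a^2$. Then $\mathrm{KL}(p_t\|1)\le a^2$, so $\mathrm{TV}(P_t,U)\le a$. Every parameter is therefore $1/2+\tilde O(a)$, and $\|p_t-1\|_\infty=\tilde O(a)$.

Let $\zeta_A$ be the sample mean of $\chi_A$ minus its true mean. Call the sample *good* if $|\zeta_A|\le3\sqrt{L/N}$ for all $A\in\mathcal A$. By Hoeffding's inequality, this fails with probability at most $e^{-3L}$. For a good sample,

$$\tilde p=p_t+\sum_{A\in\mathcal A}\zeta_A\chi_A$$

is a density with $\|\tilde p-p_t\|_\infty=\tilde O(a^3)$. These bounds do not involve $\psi$, so we can choose $\alpha=\tilde O(a)$ to bound $\|\tilde p-1\|_\infty$.

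The density $\tilde p$ has the same marginals as the sample on every set in $\mathcal A$. So, whichever graph the rule chooses, lemma 4 gives

$$\Phi(p_{t+1})\le\Phi(\tilde p)+\tilde O(1/N).$$

Since $\psi'$ is 1-Lipschitz and the densities are close to 1, Taylor's theorem gives

$$\Phi(\tilde p)\le\Phi(p_t)+\sum_{A\in\mathcal A}c_A\zeta_A+\tilde O(1/N),$$

where the $c_A=\tilde O(1)$ depend only on $p_t$. The linear term has mean zero. Restricting it to good samples changes its mean by $\tilde O(e^{-3L})$, which is $\tilde O(1/N)$.

Freeze the process $\Phi(p_t)$ when it first exceeds $a^2$, and set it to zero for good if a bad sample comes first. The resulting non-negative process has mean $\tilde O(t/N)$ at time $t$. By Markov's inequality,

$$\mathbb E\,\mathrm{TV}(P_t,U)\le a+\tilde O\!\left(\frac t{Na^2}\right)+te^{-3L}=a+\tilde O(tN^{-2/3}).$$

For $t\le L2^L/N$ this is exponentially small, because $N^{5/3}\ge2^{(1+5\epsilon/3)L}$. Apply lemma 1 with $\kappa=L$. □

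## C Proof of theorem 3

### C.1 The rule

Let $s=\lceil\sqrt L\rceil$, and let $K=2^g$ be the power of two in $[\ln L,2\ln L)$. Let $Q_j$ be the subcube on which the first $j$ bits are 1, and put $n_j=N2^{-j}$. Let $j_0$ be the largest multiple of $g$ with $n_{j_0}\ge L^2$. Then $n_{j_0}<KL^2$ and $g\le j_0\le\log_2N$.

The last $2s$ bits form two blocks $F$ and $Y$ of size $s$. The last bit $y$ belongs to $Y$. The first $L-1$ bits of a string are its *stem*. A *member* is one of the $N$ strings of the current population.

To *split* a bit on a set is to give it two contexts, the set and its complement. If either has no members, the bit is left with one context. The proof shows that the set itself has members, and omitting an empty complement does not change the parameter on the set. Bits not mentioned in a step have one context.

The rule runs rounds $j=j_0,j_0-g,\dots,g$. A value $v\in\{0,1\}$ alternates from round to round. In round $j$, put

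$$H=Q_j\cap\{y=v\},\qquad Q'=Q_{j-g},\qquad B=\{j+1,\dots,L-2s\}.$$

Each step below chooses a structure, after which the model is fitted and a new population is sampled.

**Algorithm 2** Round $j$

> 1. Choose a *donor*: a member outside $Q_j$, with $y=v$, whose stem no other member shares. Form $W$ from $Q_j$ by removing the stems of the members of $H$ and adding the stem of the donor. Split $y$ on $W$. Repeat this step until the new population has exactly one member $z$ in $H$.
> 2. Put bits $1,\dots,j$ and $y$ first. Split all other bits on $H$. For $i\in F$, let $b_i$ be the fitted probability that $x_i=z_i$ outside $H$.
> 3. Use the order $1,\dots,j,F,B,Y$. Split the bits of $F$ on $Q'$, those of $B$ on $T_1$, and those of $Y$ on $T_2$.
> 4. Use the same order. Split the bits of $B$ on $Q'$, and those of $Y$ on $T_2$.

The two tests are

$$T_1=\Big\{x\in Q':x\text{ agrees with }z\text{ on at least }\sum_{i\in F}b_i+\frac s{12K}\text{ bits of }F\Big\},$$

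$$T_2=\big\{x\in Q':x\text{ differs from }z\text{ on at most }L^{3/4}\text{ bits of }B\big\}.$$

After the last round, the rule uses the UMDA structure for ever. It also switches permanently to UMDA if step 1 finds no donor, if step 1 finds more than $L^3$ members in $H$, or if $\log_2N$ generations have passed.

The tests are computed by counters with $O(L^2)$ nodes, and $W$ needs $O(L^4)$ nodes. This proves property 1.

Each assertion about a sample below fails with probability at most $\exp(-L^{\Omega(1)})$, given the previous ones. There are at most $L$ generations to consider, so a union bound covers them all.

### C.2 The frequencies stay balanced

In each sample, the frequencies of all bits and all sets $Q_j$ are within $\sqrt{L/N}\le L^{-7/2}$ of their model probabilities. Bits $1,\dots,j$ are not split in round $j$ or earlier, so their frequencies stay within $O(L^{-5/2})$ of $1/2$. Hence, in round $j$, the model probabilities of $Q_j$ and $Q'$ are within a factor $1+O(L^{-3/2})$ of their uniform values. By Chernoff's bound, these sets have $(1+o(1))n_j$ and $(1+o(1))Kn_j$ members.

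Suppose a bit is split on a set that holds a fraction $\hat e$ of the population and has probability $e$ in the new model. The new marginal of the bit differs from its frequency by at most $|e-\hat e|$. Its parameter on the complement differs from its frequency by at most $\hat e$.

In steps 2 to 4, all the sets lie in $Q'$, so $e$ and $\hat e$ are $O(2^{-(j-g)})$. Summed over all rounds but the last, this is $O(1/K)$. In step 2 of the last round, $e$ and $\hat e$ are also $O(1/K)$. We show below that each execution of step 1 has $|e-\hat e|=O(L^{-3/2})$.

By induction, all bit frequencies and all parameters on complements are therefore $1/2+o(1)$, up to and including step 2 of the last round.

### C.3 One round

**Step 1.** We maintain three conditions before each execution:

- $H$ has at most $\min(L^3,0.6n_j)$ members;
- no member of $H$ shares its stem with another member;
- a donor exists.

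Under these conditions, $W$ has between $(0.4-o(1))n_j$ and $(1+o(1))n_j$ members. Exactly one of them has $y=v$.

In the new model, the bits of the stem are independent and balanced. So every stem has probability at most $2^{-(1-o(1))L}$, and the $O(L^3)$ altered stems have total probability $o(1/N)$. Both $e$ and $\hat e$ are thus $2^{-j}+O(L^{-3/2})$, as required above.

The number of members of $H$ in the next sample is binomial, with mean between $1-o(1)$ and $2.5+o(1)$. It equals 1 with probability at least $1/6$.

It remains to verify the three conditions. The initial population has $(1/2+o(1))n_{j_0}$ members in $H$. A population produced by step 1 has at most $L$. One produced by step 4 of the previous round has none, as shown below. In the first two cases, the expected number of pairs violating the second condition is at most $L^3N2^{-(1-o(1))L}$, which is exponentially small.

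In all three cases, the parameters used outside $Q_j$ are $1/2+o(1)$, except that of $y$ on at most one stem. So one of the first $L$ members lies outside $Q_j$ and has $y=v$. The same collision bound shows that it is a donor.

**Step 2.** The new model gives $H$ probability $(1/2+o(1))2^{-j}$, and every string it generates in $H$ equals $z$. Outside $H$, the split bits are independent with parameters $1/2+o(1)$. Given $Q'$, a bit $i\in F$ therefore agrees with $z$ with probability $b_i+(1+o(1))/(4K)$.

Put $\beta=\exp(-L^{0.4})$. By Hoeffding's inequality, a string of $Q'\setminus H$ lies in $T_1$ with probability at most $\exp(-s/(72K^2))\le\beta^3$.

A Hamming ball of radius $L^{3/4}$ has $2^{o(L)}$ points. So $T_2\setminus H$ has probability at most

$$2^{-(j-g)-|B|+o(L)}=2^{-(1-o(1))L}.$$

By the inequalities of Chernoff, Hoeffding and Markov, the new sample has the following properties.

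- It contains at least $n_j/3$ copies of $z$, and $z$ lies in both $T_1$ and $T_2$.
- Each $i\in F$ agrees with $z$ in a fraction at least $b_i+1/(6K)$ of the members of $Q'$.
- At most a fraction $\beta$ of the members of $T_1$ differ from $z$.
- Every member of $T_2$ equals $z$.

**Step 3.** Given $Q'$, the bits of $F$ are now independent, with agreement probabilities at least $b_i+1/(6K)$. So $T_1$ fails with probability at most $\beta^3$. Given $T_1$, each bit of $B$ differs from $z$ with probability at most $\beta$. Given $Q'$, it therefore differs with probability at most $2\beta$.

By Markov's inequality, in the new sample each bit of $B$ differs from $z$ in at most a fraction $\sqrt\beta$ of the members of $Q'$. Since $L\sqrt\beta<1$, some member of $Q'$ agrees with $z$ on all of $B$, so $T_2$ has a member. Every member of $T_2$ agrees with $z$ on $Y$, because the parameters of $Y$ on $T_2$ were fitted to copies of $z$ alone.

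**Step 4.** Given $Q'$, the bits of $B$ are now independent, and each differs from $z$ with probability at most $\sqrt\beta$. So $T_2$ fails with probability at most

$$2^L\beta^{L^{3/4}/2}\le4^{-L}.$$

On $T_2$, the block $Y$ still agrees with $z$ with certainty. Hence every member of $Q'$ in the new sample agrees with $z$ on $Y$. In particular, all of them have $y=v$, so the set $H$ of the next round has no members.

### C.4 Completion of the proof

A round takes at most $6+3=9$ generations in expectation, and there are at most $(\log_2N)/g$ rounds. By Markov's inequality, the time limit is reached first with probability $O(1/g)=o(1)$.

In the last round, $Q'$ is the whole space. The block $Y$ is then constant in the population, and the UMDA structure keeps it constant. This proves property 2.

On this event, at most $N(L+1)+2^{L-s}=o(2^L)$ distinct strings are ever generated. This proves property 3. □
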